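# The Magic Cost of Entanglement-Assisted Covert Communication via Qubit Depolarizing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superdense coding attains the entanglement-assisted capacity of the qubit depolarizing channel with Clifford gates alone. We show that this fails for covert communication, and we determine the trade-off between non-Clifford gates and throughput. Suppose that the entanglement source and the encoder together use $t_A$ $T$ gates, and that the decoder uses $t_B$ powers of $T$, each of which may depend on earlier measurement outcomes. Let $t=\min\{t_A,t_B,n\}$, where $n$ is the blocklength. With an unlimited secret key and a fixed covertness level, the optimal throughput is $(\kappa+o(1))\,w\log(t/w)$ whenever $t/w\to\infty$. Here $w=\Theta(\sqrt n)$ and $\kappa$ are explicit. If $t=O(\sqrt n)$, the throughput is $O(\sqrt n)$, however much entanglement is available. Hence the full $\sqrt n\log n$ capacity requires $n^{1-o(1)}$ such gates at each end, and $O(n)$ suffice. The result holds for every qubit channel that has a full-rank idle output and preserves some coherence, against a warden whose output depends nontrivially on the input populations alone and has full rank when idle.

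## I. Introduction

In covert communication, a warden must be unable to tell whether a transmitter is active. Over most noisy channels, this limits the message to $O(\sqrt n)$ bits in $n$ uses. This square root law holds for classical channels [1]–[3] and for classical-quantum channels [4].

Shared entanglement changes the scaling to $\sqrt n\log n$. Gagatsos, Bullock, and Bash [5] proved this for bosonic channels. Zlotnick, Bash, and Pereg [6] obtained the same scaling for the qubit depolarizing channel, using the weakly entangled states

$$\sqrt{1-\alpha}\,|00\rangle+\sqrt\alpha\,|11\rangle,\qquad \alpha=O(1/\sqrt n).\tag{1}$$

Without covertness, the depolarizing channel needs nothing of this kind. EPR pairs, Pauli encoding, Bell measurements, and a classical code attain its entanglement-assisted capacity [7]. These are all stabilizer operations, which are the cheap operations of a fault-tolerant device. The expensive resource is *magic*, usually counted in $T$ gates [8]. The state (1) is close to a stabilizer state, but each copy takes a non-Clifford rotation to prepare. This raises a question: is magic needed for the logarithmic gain, and if so, how much, and at which end of the link?

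Magic has been studied in several neighboring problems. Magic in the *environment* of a channel can increase or superactivate its quantum capacity [9], [10]. Magic is related to communication complexity in [11], [12], and to state discrimination in [13]. Shaya and Baghali Khanian [14] study quantum capacity with incoherent encoders and decoders, and propose the analogous problem for other resource theories. For bosonic channels, structured non-Gaussian receivers attain the low-energy logarithmic gain [15], [16]. We know of no earlier trade-off between gate count and covert throughput.

Here we determine this trade-off to first order. Covertness allows about $w=\Theta(\sqrt n)$ excitations, that is, inputs $|1\rangle$. We show that each excitation carries $\kappa$ times the logarithm of the number of gates spent on it, counted at the end that spends fewer. The transmitter bound allows unlimited EPR pairs, unlimited feed-forward, and any receiver. The receiver bound allows any shared state and any encoder, but it charges for non-Pauli feed-forward. We show that this charge cannot be dropped. A single family of circuits meets both bounds.

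Section II gives the model, and Section III states the results. Section IV proves the main theorem, with technical details in the appendices. Section V interprets the result through an energy constraint, and Section VI concludes.

## II. Definitions and Channel Model

### A. Notation

Logarithms are natural. We write $H$ for entropy, $D$ for quantum relative entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for fidelity. Identity maps on reference systems are omitted. A string $x\in\{0,1\}^n$ is identified with the subset of $[n]$ on which it equals 1, and $|x|$ is its weight. The weight operator is $\hat N=\sum_x|x|\,|x\rangle\langle x|$. The projector onto the strings of weight at most $d$ is $\Pi_d$. We put $\varphi_\alpha=(1-\alpha)|0\rangle\langle0|+\alpha|1\rangle\langle1|$.

Let $T=\mathrm{diag}(1,e^{i\pi/4})$. Clifford circuits are generated by the Hadamard gate, $T^2$, and CNOT. A controlled swap can be built from Clifford gates and seven $T$ gates.

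### B. Channel Model

A memoryless channel $\mathcal N_{A\to BW}$ connects Alice to Bob and to the warden, Willie. The systems $A$ and $B$ are qubits, $W$ is finite-dimensional, and the innocent input is $|0\rangle$. Write $\mathcal N$ for Bob's marginal channel. We assume the following throughout.

- **(A1)** The idle output $\sigma=\mathcal N(|0\rangle\langle0|)$ is invertible.
- **(A2)** The operator $\Gamma=\mathcal N(|1\rangle\langle0|)$ is nonzero.
- **(A3)** Willie's channel is $\rho\mapsto\langle0|\rho|0\rangle\,\omega_0+\langle1|\rho|1\rangle\,\omega_1$, where $\omega_0$ is invertible and $\omega_1\ne\omega_0$.

Put $\omega_\alpha=(1-\alpha)\omega_0+\alpha\omega_1$. The channel enters our main result through two positive constants, $\kappa$ and $\eta$, defined by

$$\kappa=\mathrm{Tr}\big[\Gamma\sigma^{-1}\Gamma^\dagger\big],\qquad D(\omega_\alpha\|\omega_0)=\frac\eta2\alpha^2+O(\alpha^3).\tag{2}$$

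The constant $\eta$ is denoted by $\eta(\omega_1\|\omega_0)$ in [6], [17].

Our main example is Scenario 3 of [6], which we call *the depolarizing model*. There, $\mathcal N(\rho)=(1-q)\rho+q\mathbb 1/2$ with $0<q<1$, and Willie receives the first of the two environment qubits. His states are

$$\omega_x=\begin{pmatrix}1-q/2&(-1)^x z\\(-1)^x\bar z&q/2\end{pmatrix},\qquad z=\sqrt{\tfrac q4\big(1-\tfrac{3q}4\big)}-\tfrac{iq}4,\qquad x\in\{0,1\}.$$

His channel has the form in (A3) by [6, App. A], and $\det\omega_0=q(2-q)/8>0$. Moreover, $\sigma=\mathrm{diag}(1-q/2,\,q/2)$ and $\Gamma=(1-q)|1\rangle\langle0|$. All three assumptions hold, and

$$\kappa=\frac{2(1-q)^2}{2-q}.$$

### C. Entanglement-Assisted Code

Alice and Bob share an unlimited random key, which is independent of the message and unknown to Willie. Everything in the next definition may depend on the key.

**Definition 1.** An $(M,n)$ code consists of a shared state, an encoding channel for each message $m\in[M]$, and a decoding POVM $\{D_m\}$ on $B^nR$. Here $R$ is Bob's share. The encoder maps Alice's share to $A^n$, producing a state $\rho^{(m)}_{A^nR}$ whose marginal $\rho_R$ does not depend on $m$.

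The code has *transmitter budget* $t_A$ if every $\rho^{(m)}_{A^nR}$ is prepared from qubits in the state $|0\rangle$ by Clifford gates, computational-basis measurements, discarding, and at most $t_A$ $T$ gates. Each operation may depend on earlier outcomes and on private randomness.

The code has *receiver budget* $t_B$ if $R$ is a register of qubits, which includes any ancillas, and the decoder has the following form. It applies fixed Clifford gates interleaved with at most $t_B$ gates $T^{k_j}$, $k_j\in\mathbb Z_8$. It measures each qubit in the computational basis after that qubit's last gate. Each exponent $k_j$ may be any function of earlier outcomes, and the decision may be any function of all outcomes.

A budget of $\infty$ means that the corresponding end is unrestricted.

*Remark 1.* The transmitter budget covers both the source and the encoder, so EPR pairs are free. The receiver model includes all unitary Clifford+$T$ circuits followed by measurement. It also includes Clifford generators conditioned on measurement outcomes, at a cost of at most three each. Conditioned Pauli gates are free, since commuting them to the end only changes signs of exponents and relabels outcomes.

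### D. Reliability and Covertness

The error probability $P_e$ is averaged over the key and a uniform message. Let $\bar\rho_{A^n}$ and $\bar\rho_{W^n}$ be the correspondingly averaged states. A code is *$\delta$-covert* if $D(\bar\rho_{W^n}\|\omega_0^{\otimes n})\le\delta$.

The level $\delta=\delta_n$ may vary with $n$. We assume that it is bounded and that $n\delta_n\to\infty$. Put

$$w=\sqrt{2n\delta/\eta},$$

so that $w\to\infty$ and $w=O(\sqrt n)$. A sequence of codes is *admissible* if it is $\delta_n$-covert and $P_e\to0$.

Let $\bar w=\mathrm{Tr}[\hat N\bar\rho_{A^n}]$. Superadditivity and convexity of relative entropy give $\delta\ge nD(\omega_{\bar w/n}\|\omega_0)$. Pinsker's inequality then gives $\bar w/n\to0$, and (2) yields

$$\bar w\le(1+o(1))\,w.\tag{3}$$

Conversely, fix $\gamma\in(0,1)$ and set $\alpha=(1-\gamma)w/n$. By (2), a code with $\bar\rho_{A^n}=\varphi_\alpha^{\otimes n}$ is $\delta$-covert for large $n$.

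### E. Capacity

**Definition 2.** Fix $\delta>0$ and $\tau_A,\tau_B\in[0,\infty]$. The capacity $C(\tau_A,\tau_B)$ is the supremum of

$$\liminf_{n\to\infty}\frac{\log M}{\sqrt{\delta n}\,\log n}$$

over admissible sequences with budgets $t_A=n^{\tau_A}$ and $t_B=n^{\tau_B}$.

## III. Results

We begin with a transmitter that has almost no magic. Sparse superdense coding is then optimal, and the square root law holds with an explicit constant.

**Theorem 1.** *Consider the depolarizing model with $t_A=o(w)$ and $t_B=\infty$. The supremum of $\liminf(\log M)/w$ over admissible sequences is*

$$C_{\rm stab}=\log\frac{16}{q(2-q)}-2H\Big(1-\frac{3q}4,\frac q4,\frac q4,\frac q4\Big).$$

The proof is in Appendix C. Our main result covers budgets at both ends.

**Theorem 2.** *Assume (A1)–(A3). Let $t_A$ and $t_B$ be any sequences of budgets, and put $t=\min\{t_A,t_B,n\}$. Fix $\gamma\in(0,1)$.*

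*(a) There is a constant $C_\gamma$, depending only on $\gamma$ and the channel, such that every admissible sequence with these budgets satisfies, for large $n$,*

$$\log M\le(1+\gamma)\,\kappa w\log\Big(2+\frac tw\Big)+C_\gamma w.$$

*(b) If $t/w\to\infty$, there is an admissible sequence with these budgets that satisfies, for large $n$,*

$$\log M\ge(1-\gamma)\,\kappa w\log\frac tw.$$

*Its shared state consists of EPR pairs, and its circuits use no feed-forward.*

Thus $\log M=O(w)$ as soon as either budget is $O(w)$. Polynomial budgets give the following formula.

**Corollary 3.** *Assume (A1)–(A3). Then*

$$C(\tau_A,\tau_B)=\frac{\kappa}{\sqrt{2\eta}}\,\max\big\{0,\;2\min\{\tau_A,\tau_B,1\}-1\big\}.$$

*In the depolarizing model, the prefactor is $\dfrac{\sqrt2\,(1-q)^2}{(2-q)\sqrt\eta}$.*

For example, a budget of $n^{3/4}$ yields half of the unrestricted capacity. A budget of $\sqrt n\log n$, the order of the unrestricted message length, yields only $\Theta(\sqrt n\log\log n)$ bits.

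*Remark 2.* Part (a) remains true, with the same proof, if the transmitter's $T$ gates are replaced by $Z$ rotations through arbitrary angles. Preparing $n$ copies of (1) takes $n$ such rotations. At fixed $\delta$, no capacity-achieving scheme can reduce this number to $n^{1-\varepsilon}$.

*Remark 3.* The constant in [6, Thm. 3] is $4/3$ times the prefactor in Corollary 3. The codes there have a vanishing covertness level, $\delta_n=\Theta(n^{2\nu-1/3})$ with $\nu>0$ small, so that $\log(n/w)\sim(2/3-\nu)\log n$. Theorem 2 shows that their throughput is first-order optimal at those levels. At fixed $\delta$, the factor $2/3$ must be replaced by $1/2$.

The receiver budget has to account for feed-forward, as the next statement shows.

**Proposition 4.** *Consider the depolarizing model, and let the receiver apply Clifford gates conditioned on its outcomes at no cost. For every $\gamma\in(0,1)$, there is an admissible sequence that uses EPR pairs, $O(n)$ $T$ gates at the transmitter, and $O(\sqrt{nw})$ $T$ gates at the receiver, such that, for large $n$,*

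$$\log M\ge(1-\gamma)(1-q)^2\,w\log(n/w).$$

Since $(1-q)^2>\kappa/2$, this exceeds what Theorem 2 permits with $t_B=O(\sqrt{nw})$. The proof is in Appendix D.

## IV. Proof of Theorem 2

### A. Proof Idea

Suppose that one excitation is spread over many channel uses, with its position entangled with Bob's share. With probability about $\kappa$, the environment keeps no record of the position. Bob can then remove the excitation coherently and read a phase pattern from his share. Spreading it over $L$ positions costs $O(L)$ gates and conveys about $\kappa\log L$ nats.

For the converse, we split the channel so that only about $\kappa w$ excitations remain coherent. At the transmitter, few $T$ gates force the input string to be determined by $t_A+O(w)$ of its coordinates. At the receiver, the channel outputs can select among only $8^{t_B}$ measurements of Bob's share. Hypercontractivity limits the value of this choice.

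### B. Entangled Pulse Coding

We use Hadamard phase patterns, as do the optical receivers in [15], [18]. We also use the convex-split lemma [19] in the following form. For states $\nu$ and $\nu'$ with $\nu'\le\mu\nu$,

$$D\Big(\frac1G\sum_{i=1}^G\nu^{\otimes(i-1)}\otimes\nu'\otimes\nu^{\otimes(G-i)}\,\Big\|\,\nu^{\otimes G}\Big)\le\log\Big(1+\frac\mu G\Big).\tag{4}$$

**Lemma 5.** *For every $\gamma\in(0,1)$, there are a power of two $G$ and a constant $c_T\ge G$ with the following property. For every $L=2^\ell$, Alice can send a symbol $j\in\mathbb F_2^\ell$ in $GL$ channel uses, with EPR pairs and at most $c_TL$ $T$ gates at each end, without feed-forward, so that for every $j$:*

1. *the reduced input state is the uniform mixture of the strings of weight one;*
2. *Bob outputs $j$ with probability at least $(1-\gamma)\kappa$.*

*Proof.* We first construct a unitary of constant size that removes an excitation. Let $|\Omega_x\rangle_{BE}$ be the image of $|x\rangle$ under a Stinespring isometry of $\mathcal N$, and let $\nu_x$ be its marginal on $E$. Let $\Pi$ project onto the support of $\nu_0$.

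If $O_x$ is the coefficient matrix of $|\Omega_x\rangle$, then $\mathcal N(|x\rangle\langle y|)=O_xO_y^\dagger$ and $\Pi^{\mathsf T}=O_0^\dagger\sigma^{-1}O_0$. Hence

$$\mathrm{Tr}[\Pi\nu_1]=\mathrm{Tr}\big[O_1O_0^\dagger\sigma^{-1}O_0O_1^\dagger\big]=\kappa.$$

So $\nu'=\Pi\nu_1\Pi/\kappa$ is a state, and $\nu'\le\mu\nu_0$ for some finite $\mu$.

Let $C$ be a register of dimension $G$, and define

$$|\phi_0\rangle=|0\rangle_C|\Omega_0\rangle^{\otimes G},\qquad|\phi_1\rangle=\frac1{\sqrt G}\sum_{i=0}^{G-1}|i\rangle_C\,|\Omega_0\rangle^{\otimes i}|\Omega_1\rangle|\Omega_0\rangle^{\otimes(G-1-i)}.$$

Compressing the marginal of $\phi_1$ on $E^G$ by $\Pi^{\otimes G}$ gives $\kappa$ times the mixture in (4), with $\nu=\nu_0$. This compression does not change the fidelity with $\nu_0^{\otimes G}$. Therefore the fidelity between the two marginals on $E^G$ tends to $\sqrt\kappa$ as $G\to\infty$. By Uhlmann's theorem and the universality of Clifford+$T$, there are a power of two $G$ and a Clifford+$T$ circuit $V$ on $CB^G$ with

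$$|\langle\phi_0|V|\phi_1\rangle|^2\ge(1-\gamma)\kappa.\tag{5}$$

Let $t_V$ be the number of $T$ gates in $V$.

*Encoding.* Divide the $GL$ uses into $L$ groups of size $G$. Label them by $(a,i)$, where $a\in\mathbb F_2^\ell$ is the group. The EPR pairs form the state $(GL)^{-1/2}\sum_{a,i}|a,i\rangle|a,i\rangle$. Alice maps

$$|a,i\rangle\mapsto(-1)^{j\cdot a}|e_{a,i}\rangle,$$

where $e_{a,i}$ has a single 1, in position $(a,i)$. This gives property 1.

The sign requires only $Z$ gates. To write $e_{a,i}$, Alice starts with a 1 in position 0. For $k=0,1,\dots$, she swaps the intervals $[0,2^k)$ and $[2^k,2^{k+1})$, controlled on bit $k$ of her register. She then erases the register with CNOT gates. This takes $GL-1$ controlled swaps.

*Decoding.* Controlled on his copy of $a$, Bob applies $V$ to group $a$ and to his copy of $i$, which serves as $C$. To do so, he runs the same type of swap network in reverse on whole groups, which brings group $a$ to the front. He applies $V$ once and undoes the swaps. He then applies Hadamard gates to the $a$ register and measures it. Both ends use at most $c_TL$ $T$ gates, with $c_T=14G+t_V$.

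Before decoding, the state including the environment is $L^{-1/2}\sum_a(-1)^{j\cdot a}|a\rangle|\phi_1\rangle_a$, with all other groups in $|\Omega_0\rangle^{\otimes G}$. After the controlled $V$, its inner product with

$$\Big(L^{-1/2}\sum_a(-1)^{j\cdot a}|a\rangle\Big)|0\rangle_C|\Omega_0\rangle^{\otimes GL}$$

is $\langle\phi_0|V|\phi_1\rangle$. Property 2 follows from (5). ∎

*Proof of Theorem 2(b).* Put $\alpha=(1-\gamma)w/n$. Let $L$ be the largest power of two not exceeding $\gamma t/(c_Tw)$. Then $\log L=\log(t/w)-O(1)\to\infty$ and $GL\alpha\le\gamma$.

Divide the block into $\lfloor n/(GL)\rfloor$ frames of length $GL$ and a remainder. The key contains a string $x$ of $n$ independent Bernoulli($\alpha$) bits. Call a frame *usable* if $x$ has weight one on it. This has probability at least $(1-\gamma)GL\alpha$. Since $n/(GL)\ge w/\gamma\to\infty$, the number of usable frames is binomial with mean at least $(1-o(1))(1-\gamma)^2w$. With probability tending to one, it is at least

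$$N=\lfloor(1-\gamma)^3w\rfloor.$$

In that event, Alice applies Lemma 5 in the first $N$ usable frames and sends $|x_i\rangle$ in every other position. Otherwise she sends $|x\rangle$, and we count an error. Each end uses at most $Nc_TL\le t$ $T$ gates.

Given the weights of $x$ on the frames, the frames are independent, and $x$ is a uniform string of weight one on each usable frame. By property 1, the pulses leave the average input unchanged. Hence $\bar\rho_{A^n}=\varphi_\alpha^{\otimes n}$ exactly, and the code is covert.

The key also contains $M$ independent uniform codewords in $(\mathbb F_2^\ell)^N$. Bob looks for a unique codeword that agrees with his outputs in at least $N'=(1-\gamma)^2\kappa N$ places. By property 2 and Hoeffding's inequality, the true codeword passes with probability tending to one. Each other codeword passes with probability at most $2^NL^{-N'}$. Thus $M=\lfloor e^{-N}L^{N'}\rfloor$ gives $P_e\to0$, and

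$$\log M\ge\big((1-\gamma)^5-o(1)\big)\kappa w\log(t/w).$$

Replacing $\gamma$ by $\gamma/6$ completes the proof. ∎

### C. Truncation

Define

$$K_0=|0\rangle\langle0|+\sqrt\kappa\,|1\rangle\langle1|,\qquad K_1=\sqrt{1-\kappa}\,|0\rangle\langle1|.$$

**Lemma 6.** *We have $\kappa\le1$. There are a channel $\mathcal N_0$ with $\mathcal N_0(|0\rangle\langle0|)=\sigma$ and a channel $\mathcal N_1$ with constant output such that*

$$\mathcal N(\rho)=\mathcal N_0(K_0\rho K_0^\dagger)+\mathcal N_1(K_1\rho K_1^\dagger).$$

The proof is in Appendix A. For $Y\subseteq[n]$, let $K_Y$ and $\mathcal N_Y$ be the tensor products with index 1 on $Y$ and index 0 elsewhere. The set $Y$ records the lost excitations. We have

$$\sum_YK_Y^\dagger K_Y=\mathbb 1,\qquad\sum_YK_Y^\dagger\hat NK_Y=\kappa\hat N,\qquad\sum_Y|Y|\,K_Y^\dagger K_Y=(1-\kappa)\hat N.\tag{6}$$

Set $d=(1+\gamma)\kappa w$ and $h=8w/\gamma$. For each key and message, fix a decomposition $\rho^{(m)}=\sum_u\rho^{(m,u)}$ into positive operators, which we call *runs*. A run is *light* if $\mathrm{Tr}[\hat N\rho^{(m,u)}]\le h\,\mathrm{Tr}\rho^{(m,u)}$. Define

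$$\theta^{(m,u,Y)}=\Pi_dK_Y\rho^{(m,u)}K_Y^\dagger\Pi_d,\qquad\tilde\rho^{(m)}=\sum_{u\ \rm light}\ \sum_{|Y|\le h}\theta^{(m,u,Y)}.$$

The operator $\tilde\rho^{(m)}$ is supported on weights at most $d$, and $\tilde\rho^{(m)}_R\le\rho_R$. For each key, the truncated success probability is

$$P_*=\frac1M\sum_m\sum_{u\ \rm light}\ \sum_{|Y|\le h}\mathrm{Tr}\big[D_m\,\mathcal N_Y(\theta^{(m,u,Y)})\big].$$

**Lemma 7.** *For an admissible sequence and large $n$, some key has $P_*\ge\gamma^2/100$.*

*Proof.* Let $Z_{m,Y}=\big(\mathcal N_Y^\dagger(D_m)\big)^{1/2}\le\mathbb 1$. By Lemma 6,

$$1-P_e=\mathbb E_{\rm key}\frac1M\sum_{m,u,Y}\big\|Z_{m,Y}K_Y(\rho^{(m,u)})^{1/2}\big\|_2^2.$$

This is a squared Hilbert-space norm. In each term with $u$ light and $|Y|\le h$, write $K_Y=\Pi_dK_Y+(\mathbb 1-\Pi_d)K_Y$. The parts containing $\Pi_dK_Y$ have total squared norm $\mathbb E_{\rm key}P_*$.

The remaining parts come from a run that is not light, from $|Y|>h$, or from a remaining weight above $d$. By Markov's inequality and (6), their total squared norm is at most $2\bar w/h+\kappa\bar w/d$. By (3), this is at most

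$$\frac\gamma4+\frac1{1+\gamma}+o(1)\le1-\frac\gamma4+o(1).$$

The triangle inequality gives $(\mathbb E_{\rm key}P_*)^{1/2}\ge\gamma/8-o(1)$. ∎

From now on, fix such a key. Put $c=\|\sigma^{-1}\|$, so that every qubit state is at most $c\sigma$. Implied constants depend only on $\gamma$ and the channel.

### D. Analysis of the Transmitter

The next lemma rests on the stabilizer nullity of Beverland, Campbell, Howard, and Kliuchnikov [20]. It is proved in Appendix B.

**Lemma 8.** *Consider the pure state produced by a transmitter circuit with budget $t_A$, for fixed outcomes and random choices, with discarded qubits retained. Let $X$ be the result of measuring $A^n$ in the computational basis. There are sets $I_0,I_1\subseteq[n]$ such that:*

1. *$|I_0|\le t_A$;*
2. *$X_i$ is uniform for each $i\in I_1$, so that $|I_1|\le2\,\mathbb E|X|$;*
3. *the coordinates in $I_0\cup I_1$ determine $X$.*

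Let the runs be indexed by the outcomes and random choices of the circuit. For a light run, the input strings that occur are determined by their restrictions to a set $I$ with

$$|I|\le v:=\min\{t_A+2h,\;n\}.$$

If $t_A=\infty$, use a single run and $I=[n]$.

The vector $K_Y|x\rangle$ vanishes unless $Y\subseteq x$, in which case it is a multiple of $|x\setminus Y\rangle$. For fixed $Y$, the resulting strings are again determined by their restrictions to $I$. The number of strings in the support of $\theta=\theta^{(m,u,Y)}$ is therefore at most

$$\sum_{k\le d}\binom{|I|}k\le J:=e^d(1+v/d)^d.$$

This follows from the bound $\zeta^{-d}(1+\zeta)^v$ on the sum, with $\zeta=d/(v+d)$. The pinching inequality now gives

$$\theta\le J\sum_{|x|\le d}|x\rangle\langle x|\otimes\langle x|\theta|x\rangle.$$

The state $\mathcal N_Y(|x\rangle\langle x|)$ is a product whose factors equal $\sigma$ outside $x\cup Y$. Hence

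$$\mathcal N_Y(\theta)\le Jc^{d+h}\,\sigma^{\otimes n}\otimes\theta_R.$$

Sum over $u$ and $Y$, and use $\tilde\rho_R^{(m)}\le\rho_R$ and $\sum_mD_m=\mathbb 1$. This gives $P_*\le Jc^{d+h}/M$. By Lemma 7,

$$\log M\le d\log\Big(2+\frac{\min\{t_A,n\}}w\Big)+O(w).\tag{7}$$

### E. Analysis of the Receiver

We dominate $\mathcal N_0$ by a measure-and-prepare map, which need not preserve the trace.

**Lemma 9.** *There are a random label $b\in\{0,1,2,3\}$, an independent uniform sign $s$, complex numbers $\lambda_b$, and qubit states $\chi_{b,s}$ with the following properties.*

1. *For each $b$, the states $\chi_{b,+}$ and $\chi_{b,-}$ are conjugate by a Pauli operator.*
2. *Put $|v_{b,s}\rangle=|0\rangle+s\lambda_b|1\rangle$ and $\mathcal M(\rho)=\mathbb E_{b,s}\big[\langle v_{b,s}|\rho|v_{b,s}\rangle\,\chi_{b,s}\big]$. Then $\mathcal M(|0\rangle\langle0|)=\sigma$, and $\mathcal M-\mathcal N_0$ is completely positive.*

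The proof is in Appendix A. From now on, $b$ and $s$ denote i.i.d. strings of length $n$, and $v_{b,s}$ and $\chi_{b,s}$ denote the corresponding tensor products. Put $\Lambda=\max\{1,|\lambda_0|^2,\dots,|\lambda_3|^2\}$.

We first record a moment bound. Bonami's inequality [21], [22, Thm. 9.21] states that a real polynomial $p$ of degree at most $d$ in independent uniform signs satisfies $\|p\|_{2r}\le(2r-1)^{d/2}\|p\|_2$ for $r\ge1$. Let $\phi$ be a unit vector in the range of $\Pi_d$. For fixed $b$, the amplitude $\langle v_{b,s}|\phi\rangle$ is a polynomial in $s$ of degree at most $d$, with mean square at most $\Lambda^d$. Apply Bonami's inequality to its real and imaginary parts, and then use Minkowski's inequality. For every subnormalized state $\vartheta$ supported on the range of $\Pi_d$, we obtain

$$\mathbb E_s\,\langle v_{b,s}|\vartheta|v_{b,s}\rangle^r\le(2r\Lambda)^{rd}.\tag{8}$$

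*Proof of Theorem 2(a).* By (7), it remains to treat a finite receiver budget. We may take $t_B$ to be an integer and assume that there are exactly $t_B$ gates $T^{k_j}$.

*Step 1: Domination.* Each $\theta=\theta^{(m,u,Y)}$ has the factor $|0\rangle\langle0|$ at every position of $Y$. There, the output of $\mathcal N_1$ is at most $c\sigma=c\,\mathcal M(|0\rangle\langle0|)$. Lemma 9 thus gives $\mathcal N_Y(\theta)\le c^h\mathcal M^{\otimes n}(\theta)$ for $|Y|\le h$, and

$$P_*\le\frac{c^h}M\sum_m\mathrm{Tr}\big[D_m\,\mathcal M^{\otimes n}(\tilde\rho^{(m)})\big].\tag{9}$$

*Step 2: Fixed exponents.* For $k\in\mathbb Z_8^{t_B}$, let $U_k$ be Bob's circuit with exponents $k$, and put $F_{k,y}=U_k^\dagger|y\rangle\langle y|U_k$. For each $k$, these operators form a POVM indexed by $y$. Bob's actual POVM is $\{F_{k(y),y}\}_y$, where $k(y)$ is the list of exponents chosen along the outcome string $y$. Let $\hat m(y)$ be his decision.

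Define

$$F^{b,s}_{k,y}=\mathrm{Tr}_{B^n}\big[(\chi_{b,s}\otimes\mathbb 1)F_{k,y}\big],\qquad Q^{b,s}_{k,y}=\mathrm{Tr}\big[\rho_RF^{b,s}_{k,y}\big],$$

$$\vartheta^{b,s}_{m,k,y}=\frac{\mathrm{Tr}_R\big[\tilde\rho^{(m)}(\mathbb 1\otimes F^{b,s}_{k,y})\big]}{Q^{b,s}_{k,y}},\qquad f^{b,s}_{m,k,y}=\langle v_{b,s}|\vartheta^{b,s}_{m,k,y}|v_{b,s}\rangle.$$

The numerator of $\vartheta$ is positive, and its trace is at most $Q$ because $\tilde\rho_R^{(m)}\le\rho_R$. Set $\vartheta=0$ when $Q=0$. Then each $\vartheta$ is a subnormalized state supported on the range of $\Pi_d$.

For every $b$ and $s$, we have $\sum_yQ^{b,s}_{k(y),y}=1$. For $r>1$, inequality (9) and Jensen's inequality give

$$
\begin{aligned}
P_*&\le\frac{c^h}M\,\mathbb E_{b,s}\sum_yQ^{b,s}_{k(y),y}\,f^{b,s}_{\hat m(y),k(y),y}\\
&\le\frac{c^h}M\Big(\sum_m\mathbb E_{b,s}\sum_{k,y}Q^{b,s}_{k,y}\big(f^{b,s}_{m,k,y}\big)^r\Big)^{1/r}.
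\end{aligned}\tag{10}
$$

In the second line we also added nonnegative terms, so that the sum runs over all $m$ and $k$.

*Step 3: Removing the signs.* We move a Pauli operator through the circuit, a device also used in [11]. By Lemma 9, $\chi_{b,s}=P\chi_{b,+}P$ for a Pauli operator $P$ on $B^n$, where $+$ denotes the all-plus string. Clifford gates map Pauli operators to Pauli operators. A Pauli operator either commutes with $T^{k_j}$ or changes it to $T^{-k_j}$, up to a phase.

Hence $U_kP=P'U_{k'}$ up to a phase. The Pauli operator $P'$ and the pattern of sign changes from $k$ to $k'$ do not depend on $k$. It follows that $PF_{k,y}P=F_{k',y'}$ for a bijection $(k,y)\mapsto(k',y')$, and so $F^{b,s}_{k,y}=F^{b,+}_{k',y'}$. Reindexing gives

$$\sum_{k,y}Q^{b,s}_{k,y}\big(f^{b,s}_{m,k,y}\big)^r=\sum_{k,y}Q^{b,+}_{k,y}\,\langle v_{b,s}|\vartheta^{b,+}_{m,k,y}|v_{b,s}\rangle^r.$$

On the right, only the vector $v_{b,s}$ depends on $s$. Also, $\sum_{k,y}Q^{b,+}_{k,y}=8^{t_B}$. Substituting (8) into (10), we obtain

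$$P_*\le c^h\,M^{1/r-1}\,8^{t_B/r}\,(2r\Lambda)^d.$$

*Step 4: Choice of the moment.* Take $r=2+t_B/w$, so that $8^{t_B/r}\le8^w$. Lemma 7 gives

$$\log M\le\frac r{r-1}\big(d\log r+O(w)\big)\le d\log\Big(2+\frac{t_B}w\Big)+O(w),\tag{11}$$

where we used $\log r\le r-1$. Since $d=(1+\gamma)\kappa w$, inequalities (7) and (11) prove part (a). ∎

## V. Energy Constraint Interpretation

Willie's channel enters the proof only through (3) and the covertness of $\varphi_\alpha^{\otimes n}$. Theorem 2 therefore also holds without a warden. It applies to every qubit channel satisfying (A1) and (A2) under the energy constraint $\bar w\le w$, where $w\to\infty$ and $w=o(n)$.

Under this constraint, entanglement makes the information per excitation unbounded. Theorem 2 gives the price. As $\iota\to\infty$, within the range allowed by the blocklength, sending $\iota$ nats per excitation takes $\exp\big((1+o(1))\iota/\kappa\big)$ counted gates per excitation at each end.

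It is observed in [6] that entanglement resembles giving Bob the ability to recognize a non-innocent input with certainty. Lemma 5 supports this picture, since it simulates a pulse-position channel that works with probability about $\kappa$. The costs differ, however. Over a noiseless channel, ordinary pulse-position modulation obtains the logarithm without any $T$ gates. When the idle output has full rank, this is impossible.

## VI. Summary and Discussion

Under (A1)–(A3) and with an unlimited key, we have determined the first-order covert throughput as a function of the two gate budgets whenever both are much larger than $w$. At a fixed covertness level, the square root law holds up to budgets of order $\sqrt n$. The capacity then grows linearly in the exponent of the smaller budget and saturates at exponent one. For the depolarizing model, we also found the exact square-root constant for a stabilizer transmitter and an unrestricted receiver.

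The transmitter bound places no restriction on feed-forward or on the decoder. So the same first-order formula holds for a single budget $t\le n$ on all $T$ gates in the system, even when feed-forward is free everywhere. The codes of Theorem 2(b), with $t/2$ gates at each end, attain it.

One case remains open. Suppose that only EPR pairs are shared, the encoder is unrestricted, and the receiver has free feed-forward. Proposition 4 shows that $O(n^{3/4})$ $T$ gates at the receiver then give the $\sqrt n\log n$ scaling in the depolarizing model. We have no lower bound for that setting. A proof would have to use the form of the shared state, because a general shared state could supply Bob with magic states.

## Appendix Organization

Appendix A proves the two channel decompositions. Appendix B proves Lemma 8. Appendices C and D prove Theorem 1 and Proposition 4.

## Appendix A. Channel Decompositions

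*Proof of Lemma 6.* Put $\sigma_1=\mathcal N(|1\rangle\langle1|)$. The Choi matrix $\begin{pmatrix}\sigma&\Gamma^\dagger\\\Gamma&\sigma_1\end{pmatrix}$ is positive, so its Schur complement $\sigma_1-\Gamma\sigma^{-1}\Gamma^\dagger$ is positive. The trace of this complement is $1-\kappa$. Thus $\kappa\le1$, and the complement equals $(1-\kappa)\xi$ for some state $\xi$. Let $\mathcal N_1$ prepare $\xi$.

Put $\Xi_0=\mathbb 1$ and $\Xi_1=\kappa^{-1/2}\Gamma\sigma^{-1}$, and define

$$\mathcal N_0(|x\rangle\langle y|)=\Xi_x\sigma\Xi_y^\dagger.$$

Its Choi matrix is positive by construction. It preserves the trace by (2) and because $\mathrm{Tr}\,\Gamma=0$. The claimed identity holds on each of the four matrix units. ∎

*Proof of Lemma 9.* Let $P_1,P_2,P_3$ be the Pauli matrices. The operator $\mathcal N_0(|0\rangle\langle1|)=\Gamma^\dagger/\sqrt\kappa$ is traceless and nonzero. Write it as $\frac12\sum_{j=1}^3g_jP_j$. Choose $\beta>0$ so small that $\frac{3\beta}2\mathbb 1<\sigma$ and $2\beta\le\sum_j|g_j|^2$.

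For $j=1,2,3$, set

$$\Pr(b=j)=\beta,\qquad\lambda_j=g_j/\beta,\qquad\chi_{j,s}=(\mathbb 1+sP_j)/2.$$

With the remaining probability, take $b=0$, with $\lambda_0=0$ and $\chi_{0,s}=(\sigma-\frac{3\beta}2\mathbb 1)/(1-3\beta)$. Property 1 is immediate.

Direct evaluation gives $\mathcal M(|0\rangle\langle0|)=\sigma$ and $\mathcal M(|0\rangle\langle1|)=\frac12\sum_jg_jP_j$. Also,

$$\mathcal M(|1\rangle\langle1|)=\frac{\sum_j|g_j|^2}{2\beta}\,\mathbb 1\ge\mathbb 1\ge\mathcal N_0(|1\rangle\langle1|).$$

Thus $\mathcal M-\mathcal N_0$ maps $\rho$ to $\langle1|\rho|1\rangle$ times a positive operator, and is completely positive. ∎

## Appendix B. Proof of Lemma 8

Suppose that the circuit uses $n'$ qubits in total. Consider the group of signed Pauli operators that fix the current state. It is a vector space over $\mathbb F_2$, initially of dimension $n'$.

A Clifford gate preserves this dimension. A $Z$ rotation on qubit $i$ preserves the elements that commute with $Z_i$, so it lowers the dimension by at most one. A measurement of $Z_i$ preserves the same elements, and it adds the new generator $\pm Z_i$ if any element is lost. The final group therefore has dimension at least $n'-t_A$.

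Let $\mathcal V\subseteq\mathbb F_2^{n'}$ be the space of bit-flip parts of its elements. The elements with no bit-flip part impose at least $n'-t_A-\dim\mathcal V$ independent parity constraints on a computational-basis measurement of all qubits. The outcome thus lies in a coset of a subspace $\mathcal U$ with

$$\dim\mathcal U\le t_A+\dim\mathcal V.$$

The outcome distribution is invariant under translation by $\mathcal V$. In particular, $\mathcal V\subseteq\mathcal U$.

Let $I_1$ be the set of coordinates in $[n]$ on which some element of $\mathcal V$ is nonzero. By translation invariance, each of these coordinates is uniform. The projection onto $[n]\setminus I_1$ annihilates $\mathcal V$, so it maps $\mathcal U$ to a space of dimension at most $t_A$. Hence a set $I_0$ of at most $t_A$ coordinates determines all coordinates in $[n]\setminus I_1$. ∎

## Appendix C. Proof of Theorem 1

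### A. Converse

For a state $\rho$ on $A^n$ with purification $\psi_{A^nR'}$, define

$$\Phi(\rho)=D\big(\mathcal N^{\otimes n}(\psi)\,\|\,\sigma^{\otimes n}\otimes\psi_{R'}\big)=H(B^n|E^n)-\mathrm{Tr}\big[\mathcal N^{\otimes n}(\rho)\log\sigma^{\otimes n}\big],$$

where $E$ is the full environment. For one use, direct evaluation gives $2\Phi(\mathbb 1/2)=C_{\rm stab}$.

Fano's inequality and the Holevo bound give

$$(1-P_e)\log M\le\log2+\mathbb E\,D\big(\mathcal N^{\otimes n}(\rho^{(m)})\,\|\,\sigma^{\otimes n}\otimes\rho_R\big),$$

with the mean taken over keys and messages. By joint convexity and data processing, the last term is at most the mean of $\Phi$ over the normalized input states of the runs.

The function $\Phi$ is concave, by concavity of conditional entropy. It is invariant under conjugation by each $Z_i$, since the channel is Pauli covariant and $\sigma$ is diagonal. So replacing $\rho$ by its diagonal can only increase $\Phi$.

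Let $X$ have the distribution on this diagonal. Both basis inputs give outputs of entropy $H(\sigma)$, so $H(E^n|X)=nH(\sigma)$. For the diagonal state we then have $H(B^n|E^n)=H(X)-H(E^n)=H(X|E^n)-nH(\sigma)$. Therefore

$$\Phi(\rho)\le H(X|E^n)+D_1\,\mathbb E|X|,\qquad D_1=D\big(\mathcal N(|1\rangle\langle1|)\,\|\,\sigma\big),\tag{12}$$

with equality for diagonal $\rho$.

Let $H_1\ge0$ be the value of $H(X|E)$ for one uniform bit. Then $2H_1+D_1=C_{\rm stab}$, by the equality case of (12). Lemma 8 and strong subadditivity give

$$H(X|E^n)\le t_A\log2+\sum_{i\in I_1}H(X_i|E_i)\le t_A\log2+2H_1\,\mathbb E|X|.$$

Averaging over runs, messages, and keys yields

$$(1-P_e)\log M\le C_{\rm stab}\,\bar w+(t_A+1)\log2.$$

The converse follows from (3).

### B. Achievability

Share one EPR pair per channel use, and put $\alpha=(1-\gamma)w/n$. With probability $1-2\alpha$, a code symbol tells Alice to send $|0\rangle$. Otherwise it specifies one of the four Pauli operators uniformly, and she applies it to her half of the pair and sends that half. The codebook is i.i.d. and belongs to the key. No $T$ gate is used, and $\bar\rho_{A^n}=\varphi_\alpha^{\otimes n}$.

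The resulting classical-quantum ensemble has average output $\mathcal N(\varphi_\alpha)\otimes\mathbb 1/2$. Its Holevo information is

$$I_\alpha=2\alpha\,\Phi(\mathbb 1/2)-D\big(\mathcal N(\varphi_\alpha)\,\|\,\sigma\big)=\alpha\,C_{\rm stab}-O(\alpha^2).$$

Its information variance is $V_\alpha=O(\alpha)$. Indeed, the difference of the logarithms of the conditional and average outputs has norm $O(\alpha)$ for the idle symbol and $O(1)$ for the others.

We use the random-coding bound that follows from the Hayashi–Nagaoka inequality [23], Li's test [24], and Chebyshev's inequality. An i.i.d. code has average error at most $6\varepsilon$ if

$$\log M\le nI_\alpha-\sqrt{nV_\alpha/\varepsilon}-\log(1/\varepsilon).$$

Taking $\varepsilon=w^{-1/2}$ gives $\log M=(1-\gamma)C_{\rm stab}\,w-o(w)$. Finally, let $\gamma\to0$. ∎

## Appendix D. Proof of Proposition 4

Use the encoder of Lemma 5 with $G=1$. Bob measures the channel outputs first, as in the optical receiver of [16]. He uses the $X$ basis. His outcomes $z'_a$ are the outcomes $z_a$ of a noiseless measurement, each flipped independently with probability $q/2$. Given $z$, his register is in the state

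$$L^{-1/2}\sum_a(-1)^{j\cdot a+z_a}|a\rangle.$$

He applies the phases $(-1)^{z'_a}$ and measures in the Hadamard basis. His success probability is

$$\mathbb E\Big(\frac1L\sum_a(-1)^{z_a+z'_a}\Big)^2\ge(1-q)^2.$$

The phases cost $O(\sqrt L)$ $T$ gates, by a square-root table lookup of the kind used in [25]. Split $a$ into two halves, $(a_1,a_2)$, and write each half in unary with $O(\sqrt L)$ controlled swaps. For every $a$ with $z'_a=1$, apply a controlled-$Z$ gate between the unary positions $a_1$ and $a_2$. These are conditioned Clifford gates. Then uncompute the unary registers.

Now use the outer code from the proof of Theorem 2(b), with $t=n$ and with $(1-q)^2$ in place of $\kappa$. It has $L=\Theta(n/w)$ and at most $w$ pulses. The transmitter uses $O(n)$ $T$ gates, and the receiver uses $O(w\sqrt L)=O(\sqrt{nw})$. ∎

## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, pp. 1921–1930, 2013.

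[2] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, pp. 2334–2354, 2016.

[3] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, pp. 3493–3503, 2016.

[4] M. S. Bullock, A. Sheikholeslami, M. Tahmasbi, R. C. Macdonald, S. Guha, and B. A. Bash, "Fundamental limits of covert communication over classical-quantum channels," *IEEE Trans. Inf. Theory*, 2025.

[5] C. N. Gagatsos, M. S. Bullock, and B. A. Bash, "Covert capacity of bosonic channels," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, pp. 555–567, 2020.

[6] E. Zlotnick, B. Bash, and U. Pereg, "Entanglement-assisted covert communication via qubit depolarizing channels," arXiv:2305.05477.

[7] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, "Entanglement-assisted classical capacity of noisy quantum channels," *Phys. Rev. Lett.*, vol. 83, p. 3081, 1999.

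[8] S. Bravyi and A. Kitaev, "Universal quantum computation with ideal Clifford gates and noisy ancillas," *Phys. Rev. A*, vol. 71, 022316, 2005.

[9] K. Bu and A. Jaffe, "Magic resource can enhance the quantum capacity of channels," arXiv:2401.12105.

[10] C. Xiong, S. Kim, S. Luo, L. Zhang, S.-M. Fei, and J. Wu, "Magic can superactivate quantum capacity," arXiv:2611.09594.

[11] U. Girish, A. May, N. Parham, and H. Yuen, "Magic and communication complexity," arXiv:2510.07246.

[12] S. Roy Chowdhury et al., "Gottesman-Knill limit on one-way communication complexity: Tracing the quantum advantage down to magic resources," arXiv:2506.19369.

[13] "Exponential gaps and adaptivity–magic tradeoffs in distinguishing magic-free states," arXiv:2612.20382.

[14] O. Shaya and Z. Baghali Khanian, "Quantum capacity with incoherent codes," arXiv:2611.32514.

[15] A. Cox, Q. Zhuang, C. N. Gagatsos, B. Bash, and S. Guha, "Transceiver designs to attain the entanglement assisted communications capacity," arXiv:2208.07979.

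[16] H. Shi, B. Zhang, J. H. Shapiro, Z. Zhang, and Q. Zhuang, "Optimal entanglement-assisted electromagnetic sensing and communication in the presence of noise," arXiv:2309.12629.

[17] M. Tahmasbi and M. R. Bloch, "On covert quantum sensing and the benefits of entanglement," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, pp. 352–365, 2021.

[18] S. Guha, "Structured optical receivers to attain superadditive capacity and the Holevo limit," arXiv:1101.1550.

[19] A. Anshu, V. K. Devabathini, and R. Jain, "Quantum communication using coherent rejection sampling," *Phys. Rev. Lett.*, vol. 119, 120506, 2017.

[20] M. Beverland, E. Campbell, M. Howard, and V. Kliuchnikov, "Lower bounds on the non-Clifford resources for quantum computations," *Quantum Sci. Technol.*, vol. 5, 035009, 2020.

[21] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, pp. 335–402, 1970.

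[22] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[23] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 49, pp. 1753–1768, 2003.

[24] K. Li, "Second-order asymptotics for quantum hypothesis testing," *Ann. Statist.*, vol. 42, pp. 171–189, 2014.

[25] G. H. Low, V. Kliuchnikov, and L. Schaeffer, "Trading T gates for dirty qubits in state preparation and unitary synthesis," *Quantum*, vol. 8, 1375, 2024.
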